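# On the Zero-Crossings and the High-SNR Rate of Lowpass-Filtered Runlength-Limited Signals with 1-Bit Output Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender, Dörpinghaus, and Fettweis signal over the bandlimited continuous-time AWGN channel with 1-bit output by changing polarity at arbitrary real instants that are at least one Nyquist interval apart. Each change follows a transition waveform lasting one Nyquist interval. We ask whether this waveform can be chosen such that the ideal lowpass filter always leaves exactly one zero-crossing in each transition interval and none elsewhere. Among the odd waveforms with values in $[0,1]$ on their second half, exactly one has this property: the waveform that rests at zero. With any other one, including the sine halfwave, i.i.d. shifted exponential zero-crossing distances suffer insertions at a positive rate, even without noise. For this input distribution and the zero transition, the mutual information rate is $(1+o(1))\frac12\log\mathrm{SNR}$ per transmitted zero-crossing at high SNR, and codes attain this pre-log. For every waveform of the class, the rate grows logarithmically with the SNR. Hence, the saturation of the known bounds is not a property of the signaling scheme.

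**Index Terms:** one-bit quantization, zero-crossings, runlength-limited signals, continuous-time channel, pre-log

## I. Introduction

At very high data rates, a comparator with fine time resolution is an attractive substitute for a high-resolution analog-to-digital converter. Such a receiver sees only zero-crossings. The transmitter therefore needs a waveform whose zero-crossings survive the bandlimitation of the channel.

Gilbert [2] and Shamai [3] showed that oversampling the sign increases the noise-free rate. Shamai synthesizes bandlimited signals from their zeros, one per Nyquist interval, following Bar-David [4]. The noisy case of this approach is studied in [5]. Zero-crossing modulation [6], [7] instead passes clocked runlength-limited sequences through a linear filter. For unquantized receivers, two-level inputs with real-valued switching times are treated in [8]–[10].

The closest work is that of Bender, Dörpinghaus, and Fettweis [1]. They choose i.i.d. real-valued zero-crossing distances of at least one Nyquist interval, join the two signal levels by sine halfwaves, and apply an ideal lowpass (LP) filter. They approximate the LP-distortion by Gaussian noise, neglect deletions, and assume one zero-crossing per transition interval. These assumptions are supported numerically. The resulting lower and upper bounds saturate as the signal-to-noise ratio (SNR) grows.

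However, it does not seem to have been asked whether the filter can preserve the zero-crossings of such a signal *exactly*, up to shifts within the transition intervals. Nyquist's second criterion [11] concerns transitions on a clock grid. Schoenberg's variation-diminishing filters [12] never add sign changes to any input, but none of them is bandlimited.

Firstly, we show that exact preservation is possible at the Nyquist bandwidth. Within the class of waveforms defined in Section II, it holds if and only if the signal is zero during each transition. Secondly, for this waveform and the input distribution of [1], we determine the pre-log of the rate without any of the above approximations. We also show that the rate is unbounded for every waveform of the class.

The second step needs control of a Jacobian. In [10], the receiver takes unquantized Nyquist samples, and the Jacobian reduces to a Cauchy determinant. Here the observation instants are implicit functions of the whole input. Exact preservation makes these functions globally analytic, and we use this in place of a closed form.

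Section II gives the system model and Section III locates the zero-crossings. Section IV reduces the rate to a rank condition, which Section V verifies. The final bounds are in Section VI, and Section VII concludes.

We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and use natural logarithms. For a matrix $M$, $\|M\|$ is the spectral norm and $\operatorname{rk}_\gamma M$ is the number of singular values that are at least $\gamma$. Positive constants $c,C$ may change from line to line. They never depend on the number of symbols or on the SNR.

## II. System Model

### A. Signal Structure and Input Distribution

We use the model of [1], with bandwidth $W$ and transition time $\beta=1/(2W)$. Except in Section VI, time and amplitude are normalized such that $\beta=1$ and the peak power is $1$.

An *input sequence* is $T=(T_1,\dots,T_K)$ with distances $A_k=T_k-T_{k-1}\ge1$, where $T_0=0$. For the *random input*, the $B_k=A_k-1$ are i.i.d. exponential with rate $\lambda>0$. The mean distance is $T_{\rm avg}=1+1/\lambda$.

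The transition intervals and hold intervals are
$$\mathcal T_k=(T_k-\tfrac12,T_k+\tfrac12),\qquad \mathcal H_k=[T_k+\tfrac12,T_{k+1}-\tfrac12],$$
where $\mathcal H_0$ extends to $-\infty$ and $\mathcal H_K$ to $+\infty$. The transmit signal is
$$x(t)=(-1)^k\ \text{ on }\mathcal H_k,\qquad x(t)=(-1)^kf(t-T_k)\ \text{ on }\mathcal T_k .$$

We call the transition waveform $f$ *admissible* if it is measurable and odd, vanishes outside $(-\frac12,\frac12)$, and satisfies $0\le f\le1$ on $(0,\frac12)$. Waveforms that agree almost everywhere are identified. The sine halfwave of [1] is admissible. So is the *zero transition* $f\equiv0$, for which $x$ is a three-level step signal.

### B. Channel Model

The LP-filtered signal is $\hat x=\hat x_T=\operatorname{sinc}*x$. Let
$$x_\square(t)=1+\sum_{k}(-1)^k\big(1+\operatorname{sgn}(t-T_k)\big)$$
be the two-level signal that switches at $T_1,\dots,T_K$. For $f\equiv0$, the signal $x$ is the average of $x_\square(t-\frac12)$ and $x_\square(t+\frac12)$. Put $\hat f=\operatorname{sinc}*f$ and
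$$h(t)=\frac{\operatorname{sinc}(t-\frac12)+\operatorname{sinc}(t+\frac12)}2=\frac{2\cos\pi t}{\pi(1-4t^2)} .$$
Then, for general $f$,
$$\hat x(t)=(h*x_\square)(t)+\sum_k(-1)^k\hat f(t-T_k)=1+\sum_k(-1)^k\big(1+g_f(t-T_k)\big),\tag{1}$$
where $g_f=h*\operatorname{sgn}+\hat f$ is odd. We write $h_f=g_f'/2=h+\hat f'/2$. The kernel $h$ is the cosine, or duobinary, filter [11], [13].

The receiver observes the sign of $r=\hat x+\hat n$. The noise $\hat n$ is zero-mean stationary Gaussian and independent of $T$, with flat spectrum on $[-\frac12,\frac12]$ and variance $\sigma^2$. The SNR is $\rho=P/\sigma^2$, where the average power $P\in(0,1]$ of $x$ depends only on $f$ and $\lambda$.

Let $L=\lceil KT_{\rm avg}+K^{2/3}\rceil$. The output $D$ lists the distances of the zero-crossings of $r$ in $[0,L]$, the first one measured from $0$. We study
$$I'_-=\liminf_{K\to\infty}\frac{I(T;D)}{KT_{\rm avg}},\qquad I'_+=\limsup_{K\to\infty}\frac{I(T;D)}{KT_{\rm avg}} .$$
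Furthermore, $\mathcal R$ denotes the supremum of the rates $L^{-1}\log(\text{codebook size})$ that are achievable from $D$ with vanishing average error probability as $K\to\infty$. Here the codewords are input sequences with $T_K\le L-1$.

### C. Error Events

Symbol $k$ is *intact* if $r$ has exactly one zero in $\mathcal T_k$ and $(-1)^kr>0$ on $\mathcal H_k$. Thus, an intact symbol may suffer a shift of its zero-crossing, but no insertion or deletion.

## III. Zero-Crossings of the Lowpass-Filtered Signal

### A. The Zero Transition

During a transition, the oscillation of the sinc kernel advances by half a period while the signal changes its sign. These two effects cancel, so only the elapsed hold time enters the phase. This leads to the following integral.

**Lemma 1.** Let $\theta:[0,\infty)\to[0,\infty)$ be nondecreasing and $\pi$-Lipschitz with $\theta(0)=0$, and let it first reach $\pi$ at $R<\infty$. For $0\le s<1$ put
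$$\Lambda_\theta(s)=\frac1{\pi^2}\int_0^\infty\frac{\cos\pi s-\cos(\theta(v)+\pi s)}{(v+s)^2}\,dv .$$
Then $\Lambda_\theta(0)\ge 1/(2\pi^2R^2)$, and for $0<s<1$
$$-\sin^2(\pi s)\,\frac{d}{ds}\frac{\Lambda_\theta(s)}{\sin\pi s}\ \ge\ \frac1{14(R+1)^2}.\tag{2}$$

*Proof.* By the Lipschitz condition, $R\ge1$. Moreover, the set $E=\{v\le R:\theta(v)\ge\pi/2\}$ lies in $[\frac12,R]$ and has length at least $\frac12$. On $E$ we have $1-\cos\theta\ge1$, which gives the first claim.

The numerator of the integrand equals $(1-\cos\theta)\cos\pi s+\sin\theta\sin\pi s$. Differentiating under the integral, we find that the left side of (2) is
$$\frac1\pi\int_0^\infty\frac{a(1-\cos\theta)+b\sin\theta}{(v+s)^2}\,dv,\qquad a=1+\frac{\sin2\pi s}{\pi(v+s)},\quad b=\frac{2\sin^2\pi s}{\pi(v+s)} .$$
Since $\sin 2\pi s<0$ only for $s>\frac12$, we have $a\ge1-2/\pi>0$ for all $v$. For $v\ge\frac12$ we have $a\ge1-1/\pi>\frac23$.

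On $[0,R]$ the integrand is therefore nonnegative, and $E$ contributes at least $1/(3(R+s)^2)$ to the integral. For $v\ge R$,
$$a(1-\cos\theta)+b\sin\theta\ \ge\ a-\sqrt{a^2+b^2}\ \ge\ -\frac{b^2}{2a}\ \ge\ -\frac{3}{\pi^2(v+s)^2}.$$
This range contributes at least $-1/(\pi^2(R+s)^3)$. Now (2) follows from $1\le R+s\le R+1$ and $\frac1\pi(\frac13-\frac1{\pi^2})>\frac1{14}$. ∎

Let $R_k$ be the least $R$ such that one of the two intervals of length $R$ adjoining $\mathcal T_k$ contains a total hold time of $1$. Put $w_k=1/(14(R_k+1)^2)$.

**Theorem 1.** Let $f\equiv0$. For every input sequence, $(-1)^k\hat x>0$ on $\mathcal H_k$ for $0\le k\le K$. For $1\le k\le K$,
$$\frac{d}{du}\,\frac{(-1)^k\hat x(T_k+u)}{\cos\pi u}\ \ge\ \frac{w_k}{\cos^2\pi u},\qquad |u|<\tfrac12 .\tag{3}$$
Consequently, $\hat x$ has exactly $K$ real zeros, one zero $\hat T_k$ in each $\mathcal T_k$, and
$$|\hat x'(\hat T_k)|\ge w_k,\qquad|\hat T_k-T_k|\le|\hat x(T_k)|/w_k .\tag{4}$$

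*Proof.* For $t\in\mathcal H_k$ let $\theta_\pm(v)=\pi\int_0^v|x(t\pm u)|\,du$. Both functions satisfy the hypotheses of Lemma 1.

Suppose that $t\pm v$ lies in a hold interval and is separated from $t$ by $j$ transition intervals. Then $\pi v=\theta_\pm(v)+j\pi$ and $x(t\pm v)=(-1)^{k+j}$. In transition intervals, both $x$ and $\theta'_\pm$ vanish. Hence, for almost all $v$,
$$(-1)^kx(t\pm v)\sin\pi(v+s)=\tfrac1\pi\,\theta_\pm'(v)\sin(\theta_\pm(v)+\pi s).$$
We divide by $\pi(v+s)$ and integrate by parts. The boundary terms vanish, so
$$(-1)^k\int_0^\infty x(t\pm v)\operatorname{sinc}(v+s)\,dv=\Lambda_{\theta_\pm}(s).\tag{5}$$
For $s=0$ this gives $(-1)^k\hat x(t)=\Lambda_{\theta_+}(0)+\Lambda_{\theta_-}(0)>0$.

Next, take $\theta_+$ at $T_k+\frac12\in\mathcal H_k$ and $\theta_-$ at $T_k-\frac12\in\mathcal H_{k-1}$. As $x=0$ on $\mathcal T_k$, (5) yields
$$(-1)^k\hat x(T_k+u)=\Lambda_{\theta_+}(\tfrac12-u)-\Lambda_{\theta_-}(\tfrac12+u).$$
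Since $\sin\pi(\frac12\pm u)=\cos\pi u$, (2) implies (3). The quotient in (3) thus increases strictly from $-\infty$ to $+\infty$ and has exactly one zero. Evaluating (3) at this zero, and integrating (3) between the zero and $u=0$, gives (4). ∎

By (1), Theorem 1 also says that the cosine filter preserves the number of sign changes of every two-level signal with finitely many switches that are at least one Nyquist interval apart. No clock is needed. No smaller bandwidth can serve all runlength-limited signals: for $W<1/(2\beta)$, any such filter annihilates a square wave with run length between $\beta$ and $1/(2W)$.

The sign on the hold intervals is the easier part of the theorem. It is related to $L^1$ concentration of bandlimited functions [15]. The positivity of $\Lambda_\theta(0)$ resembles the Córdoba–Córdoba inequality [16] applied to $e^{i\theta}$. That inequality and Sheil-Small's work on monotone circle maps [17] suggested the approach. The exact count of the zeros rests on (2).

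### B. Other Transition Waveforms

For admissible $f\not\equiv0$ we have $\kappa=\int f(u)\sin\pi u\,du>0$. Replacing $1/(t-u)$ by $1/t$ in the integral for $\hat f$ gives $\hat f(t)=-\kappa\cos(\pi t)/(\pi t)+O(t^{-2})$. With $V_l=T_l-l$, this becomes
$$(-1)^l\hat f(t-T_l)=\frac\kappa\pi\,\frac{\cos\pi(t-V_l)}{T_l-t}+O\big((T_l-t)^{-2}\big),\qquad|T_l-t|\ge1.\tag{6}$$
Over a run of short symbols, these terms add coherently. Typically they do not, as the next lemma shows. It is proved in Appendix A.

**Lemma 2.** Let $f$ be admissible, $T$ the random input, and $d\ge1$. For each $l$ there is a function $U$ of $B_{l+1},\dots,B_K$ with $\mathbb E U\le Cd^{-1/2}$ and
$$\sup_{t\le T_l-d}\Big|\sum_{k\ge l}(-1)^k\hat f(t-T_k)\Big|\le U .$$
Here $C$ depends only on $\lambda$. The same holds for the sum over $k\le l$ on $t\ge T_l+d$, with $U$ a function of $B_2,\dots,B_l$.

**Theorem 2.** Let $f\not\equiv0$ be admissible and $T$ the random input. There are $p>0$ and $n$, depending only on $f$ and $\lambda$, such that for $1\le k<K-n$ each of the following events has probability at least $p$:

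(a) $\hat x$ changes sign at least twice in $\mathcal H_k$;

(b) $(-1)^k\hat x<0$ on all of $\mathcal H_k$.

*Proof.* Require $B_{k+1},B_{k+2}\le4$ and $B_{k+3},\dots,B_{k+n+1}\le n^{-2}$. Apply Lemma 2 with $d=1$ to the transitions $l\le k-1$ and to the transitions $l\ge k+n+2$. By Markov's inequality, both bounds are at most $C$ with probability at least $\frac14$. This event is independent of $B_{k+1},\dots,B_{k+n+1}$.

In (1), the term $h*x_\square$ and the terms $l=k,k+1$ are bounded. For $k+2\le l\le k+n+1$ and $t\in\mathcal H_k$, we have $|V_l-V_{k+2}|\le1/n$ and $T_l-t=l-k+O(1)$. Hence (6) gives
$$\hat x(t)=\frac\kappa\pi\,(\log n)\cos\pi(t-V_{k+2})+O(1),\qquad t\in\mathcal H_k,$$
uniformly in $n$. Fix $n$ so large that the first term determines the sign wherever the cosine has modulus at least $1/\sqrt2$.

For (a), require in addition $B_{k+1}\ge3$. Then $\mathcal H_k$ contains three consecutive extrema of the cosine.

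For (b), require instead $B_{k+1}\le\frac18$ and $B_{k+2}\in[\frac54,\frac32]$. At $t=T_{k+1}-\frac12-u$ with $0\le u\le\frac18$, the cosine equals $(-1)^k\sin\pi(u+B_{k+2})$, and this sine is at most $-1/\sqrt2$.

In both cases, the requirements have a positive probability that does not depend on $k$ or $K$. ∎

The resulting $p$ is extremely small. Theorem 2 is therefore consistent with the numerical findings of [1].

**Corollary 1.** For the random input and admissible $f$, the probability that symbol $k$ is not intact tends to $0$ as $\rho\to\infty$, uniformly in $1\le k<K$, if and only if $f\equiv0$.

*Proof.* If $f\not\equiv0$, Theorem 2(b) and the symmetry of the noise give a probability of at least $p/2$ for $k<K-n$, at every SNR.

Let $f\equiv0$. Let $R'$ be the distance from $T_k-\frac12$ to the point at which a hold time of $1$ has accumulated after $T_{k+1}$. It is bounded in probability, uniformly in $k$ and $K$. By Lemma 1 and (5), a positive function of $R'$ bounds $w_k$ from below, and also $|\hat x|$ on $\{T_k-\frac12\}\cup\mathcal H_k$.

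The noise changes these signal values, and the left side of (3) multiplied by $\cos^2\pi u$, by at most $\pi|\hat n|+|\hat n'|$. The maximum of this quantity over the interval of length $R'$ tends to $0$ in probability. ∎

## IV. Bounding the Achievable Rate

Theorem 1 locates the zero-crossings. It does not yet show that they carry $K$ degrees of freedom. For $J\subset\{1,\dots,K\}$ and points $s=(s_j)_{j\in J}$ with $|s_j-T_j|\le1$, define the *sensitivity matrix*
$$M(s,T)=\big[h_f(s_j-T_k)\big]_{j\in J,\ 1\le k\le K}.$$
By (1), $\partial\hat x_T(s_j)/\partial T_k=-2(-1)^kM_{jk}$. Appendix B shows that, with an absolute constant $C_0\ge1$,
$$\|M(s,T)\|\le C_0,\qquad\|M(s,T)-M(s',T')\|\le C_0\big(\|s-s'\|_\infty+\|T-T'\|_\infty\big),\tag{7}$$
$$\|\hat x_T-\hat x_{T'}\|_{L^2}\le C_0\|T-T'\|_2 .\tag{8}$$
In this section, $f$ is any admissible waveform and $\sigma\le1$.

### A. Upper Bound

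Let $T$ have any distribution with $\mathbb E T_K\le L$, and let $Q=(\lfloor T_k/\sigma\rfloor)_k$. The increments of $Q$ are nonnegative integers whose means sum to at most $L/\sigma$. The geometric distribution maximizes entropy for a given mean, so $H(Q)\le K\log\big(e(1+L/(K\sigma))\big)$.

For each value of $Q$, fix an input sequence $T^\circ$ with this value. The Nyquist samples of $\hat n$ are i.i.d. with variance $\sigma^2$. With (8), this gives
$$I(T;r\,|\,Q)\le \mathbb E\|\hat x_T-\hat x_{T^\circ}\|_{L^2}^2/(2\sigma^2)\le C_0^2K/2 .$$
Thus $I(T;D)\le K(\log(1/\sigma)+C)$. Using Fano's inequality for codes, we obtain
$$\max(I'_+,\mathcal R)\le T_{\rm avg}^{-1}\log(1/\sigma)+C.\tag{9}$$

### B. Lower Bound

Let $\alpha,\gamma\in(0,1]$, $m>0$, and $\xi=\gamma/(6C_0)$. We call an input sequence $(\alpha,\gamma,m)$*-resolvable* if there are a set $J$ and points $(\tau_j)_{j\in J}$ with $|\tau_j-T_j|\le\frac12$ such that

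- $\operatorname{rk}_\gamma M(\tau,T)\ge\alpha K$, and
- for each $j\in J$, $\hat x_T$ takes both values $m$ and $-m$ in $[\tau_j-\xi,\tau_j+\xi]$.

This property does not involve the noise.

**Lemma 3.** Suppose that for all large $K$ the random input is $(\alpha,\gamma,m)$-resolvable with probability at least $p>0$. Then
$$T_{\rm avg}I'_-\ge p\alpha\log(1/\sigma)-C,\qquad T_{\rm avg}\mathcal R\ge\alpha\log(1/\sigma)-C .$$

*Proof.* We construct a set $\mathcal S(D)$ of small volume that is likely to contain a resolvable input.

*The set.* Consider the triples $(T,J,\tau)$ of the definition with $T_K\le L-1$. Sort them into classes according to $J$, $(\lfloor T_k/\xi\rfloor)_k$, and $(\lfloor\tau_j/\xi\rfloor)_j$. There are at most $2^K\,2^{L/\xi+1}(3+1/\xi)^K\le C^K$ classes. Fix a representative $(T^\circ,J,\tau^\circ)$ of each.

Given $D$ and a class, let $J'$ be the set of $j\in J$ for which $r$ has a zero-crossing in $[\tau_j^\circ-2\xi,\tau^\circ_j+2\xi]$. Let $s_j$ be the first such crossing. With a constant $C_1$ chosen below, discard the class if $|J\setminus J'|>C_1K\sigma^2/m^2$. Otherwise, collect all input sequences $T$ with
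$$\|T-T^\circ\|_\infty\le\xi,\qquad\sum_{j\in J'}\hat x_T(s_j)^2\le C_1K\sigma^2 .\tag{10}$$
Let $\mathcal S(D)$ be the union of these sets over the classes.

*It contains the input.* The process $\hat n/\sigma$ is ergodic, and its law does not depend on $\sigma$. Hence, for a suitable $C_1$, the event
$$\sum_{l=0}^{L}\max_{[l,l+1]}\hat n^2\le C_1K\sigma^2/3$$
has probability tending to $1$. Assume this event, and let the transmitted $T$ be resolvable with $T_K\le L-1$. For any points with $|u_j-T_j|\le1$, each $[l,l+1)$ contains at most three of them. So $\sum_j\hat n(u_j)^2\le C_1K\sigma^2$.

Take the class of $T$. For each $j\in J\setminus J'$, we must have $|\hat n|\ge m$ somewhere in $[\tau_j-\xi,\tau_j+\xi]$. Therefore the class is not discarded. Since $\hat x_T(s_j)=-\hat n(s_j)$, (10) holds, and $T\in\mathcal S(D)$.

*Its volume.* Let $T,T'$ satisfy (10) for the same class, and put $\Sigma=\operatorname{diag}((-1)^k)$. Then
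$$\big(\hat x_T(s_j)-\hat x_{T'}(s_j)\big)_{j\in J'}=-2\bar M\Sigma(T-T'),$$
where $\bar M$ is the average of $M(s,\cdot)$ over the segment from $T'$ to $T$. Let $M^\circ$ consist of the rows $J'$ of $M(\tau^\circ,T^\circ)$. By (7), $\|\bar M-M^\circ\|\le3C_0\xi=\gamma/2$.

Deleting a row lowers $\operatorname{rk}_\gamma$ by at most one. So there is a subspace $\mathcal V$, of dimension at least $\alpha K-C_1K\sigma^2/m^2$, on which $\|M^\circ\Sigma v\|_2\ge\gamma\|v\|_2$. If $T-T'\in\mathcal V$, then (10) gives $\gamma\|T-T'\|_2\le2\sigma\sqrt{C_1K}$.

Hence every slice of the set (10) parallel to $\mathcal V$ lies in a ball of radius $C\sigma\sqrt K$. The projection of the set onto $\mathcal V^\perp$ lies in a ball of radius $\sqrt K$. A ball of radius $a\sqrt K$ in dimension $d$ has volume at most $a^de^{\pi K}$, because $\int e^{-\pi\|v\|^2}dv=1$. Since $\sigma^2\log(1/\sigma)$ is bounded, Fubini's theorem and summation over the classes give
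$$\operatorname{vol}\mathcal S(D)\le C^K\sigma^{\alpha K}\quad\text{for every }D .$$

*The rates.* The density of $T$ is at most $\lambda^K$. The event $\{T\in\mathcal S(D)\}$ thus has probability at most $C^K\sigma^{\alpha K}$ under the product of the marginals. Under the joint law it has probability at least $p-o(1)$. Data processing gives
$$I(T;D)\ge(p-o(1))\,K\big(\alpha\log(1/\sigma)-C\big)-\log2 .$$

For the second claim, draw independent codewords from the input law conditioned on resolvability and on $T_K\le L-1$. Their density is at most $2\lambda^K/p$ for large $K$. Decode to the unique codeword in $\mathcal S(D)$. The transmitted codeword lies in this set with probability tending to $1$. Each other codeword does so with probability at most $C^K\sigma^{\alpha K}$. The union bound completes the proof. ∎

## V. Characterization of the Sensitivity Matrix

### A. The Zero Transition

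**Lemma 4.** Let $f\equiv0$ and $0<\eta<1$. There are $\gamma,m>0$ such that, for all large $K$, the random input is $(1-\eta,\gamma,m)$-resolvable with probability at least $1-\eta$.

*Proof.* We use three integers, chosen in the order $\ell,N,q$. The first depends only on $\lambda$ and is fixed in Appendix C.

A *frame* is an index set $\{iN+1,\dots,(i+1)N\}\subset\{1,\dots,K\}$. It is *regular* if the average of its $B_k$ lies in $[1/(2\lambda),2/\lambda]$. Let $J$ consist of the indices $j$ with $iN+\ell\le j\le(i+1)N-\ell$ in regular frames. By the law of large numbers, we can fix $N\ge\max(4\lambda,2\ell)$ such that $\mathbb E|J|\ge(1-\eta^2/2)K$ for large $K$.

We take $\tau_j=\hat T_j$. A regular frame lasts at most $N(1+2/\lambda)$ and contains a hold time of at least $2$. So $R_j\le N(1+2/\lambda)$ for $j\in J$, and (4) gives
$$|\hat x'(\hat T_j)|\ge w=w(N,\lambda)>0,\qquad j\in J.\tag{11}$$
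As $|\hat x''|\le\|h''\|_{L^1}$, the second condition of resolvability holds for every $\gamma$, with some $m=m(w,\gamma)>0$.

It remains to bound the rank of $M=M(\tau,T)$. Split the indices into consecutive *blocks* of length $n=Nq^3$, the last one possibly shorter. Let $J_b$ be the part of $J$ in block $b$, and put
$$M_b=[h(\hat T_j-T_k)]_{j,k\in J_b},$$
with $\det M_b=1$ if $J_b$ is empty. Appendices C and D prove the following two facts.

1. $\mathbb E\log(1/|\det M_b|)\le Cn\log n$, where $C$ depends only on $N$ and $\lambda$.
2. The part of $M$ outside the diagonal blocks is the sum of a matrix of rank at most $4q^2\lceil K/n\rceil$ and a matrix of norm at most $C_22^{-q}$, where $C_2$ is absolute.

Put $\gamma=C_22^{-q}$, with $q$ so large that $2\gamma<1$. Let $\nu_b$ be the number of singular values of $M_b$ below $2\gamma$. We count them through the determinant, as in [19]. By (7), $|\det M_b|\le(2\gamma)^{\nu_b}C_0^{\,n}$. So Fact 1 gives
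$$\mathbb E\nu_b\le Cn\log n/\log(1/(2\gamma)).$$
By Fact 2 and Weyl's inequalities,
$$\operatorname{rk}_\gamma M\ge|J|-\sum_b\nu_b-4q^2\lceil K/n\rceil .$$
For large $K$, it follows that
$$\frac{\mathbb E[K-\operatorname{rk}_\gamma M]}K\le\frac{\eta^2}2+\frac{C\log(Nq^3)}{q\log2-\log(2C_2)}+\frac{8}{Nq}.$$
Fix $q$ such that the right side is at most $\eta^2$. Markov's inequality gives the claim. ∎

### B. Arbitrary Admissible Transitions

**Lemma 5.** For every admissible $f$ there are $\alpha,\gamma,m,p>0$ such that, for all $K$, the random input is $(\alpha,\gamma,m)$-resolvable with probability at least $p$.

*Proof.* Since sinc decreases on $(0,\frac12)$,
$$h_f(0)=\frac2\pi-\frac12\int f(u)\operatorname{sinc}'(u)\,du\ge\frac2\pi .$$
Put $\gamma=1/\pi$ and $\tau_j=T_j$. Choose $\xi'\in(0,\xi]$ with $2m:=g_f(\xi')>0$. Let $J$ be the set of $j$ for which
$$\big|\hat x(t)-(-1)^jg_f(t-T_j)\big|\le m\quad\text{on }\mathcal T_j .$$
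These indices satisfy the second condition of resolvability.

Condition on $B_j\ge d$ and, if $j<K$, on $B_{j+1}\ge d$. In (1), the term $h*x_\square$ then contributes $O(1/d)$ to the above difference. The supremum of the remaining terms has mean $O(d^{-1/2})$ by Lemma 2. For a large fixed $d$, we get $\Pr(j\in J)\ge2p:=\frac12e^{-2\lambda d}$. Hence $|J|\ge pK$ with probability at least $p$.

The square submatrix $[h_f(T_j-T_k)]_{j,k\in J}$ has trace at least $2|J|/\pi$. Its singular values sum to at most $C_0\operatorname{rk}_\gamma M(\tau,T)+|J|/\pi$. Thus $\operatorname{rk}_\gamma M(\tau,T)\ge|J|/(\pi C_0)$, and $\alpha=p/(\pi C_0)$ suffices. ∎

## VI. Lower and Upper Bound on the Achievable Rate

We return to physical units, in which $1/(2T_{\rm avg})=W/(1+2W/\lambda)$.

**Theorem 3.** Fix $W,\lambda>0$ and let $\beta=1/(2W)$.

(a) For the zero transition,
$$\lim_{\rho\to\infty}\frac{I'_-}{\log\rho}=\lim_{\rho\to\infty}\frac{I'_+}{\log\rho}=\lim_{\rho\to\infty}\frac{\mathcal R}{\log\rho}=\frac{W}{1+2W/\lambda}.$$

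(b) For every admissible $f$ there are $c,C>0$ such that, for $\rho\ge1$, each of $I'_-$, $I'_+$, and $\mathcal R$ lies between
$$c\log\rho-C\qquad\text{and}\qquad\frac{W}{1+2W/\lambda}\log\rho+C .$$

*Proof.* We have $\log(1/\sigma)=\frac12\log\rho+O(1)$, so (9) gives the upper bounds. Lemmas 3 and 5 give the lower bound in (b). For $f\equiv0$, Lemmas 3 and 4 give a pre-log of at least $(1-\eta)^2/(2T_{\rm avg})$ for every $\eta\in(0,1)$. ∎

Part (b) includes the sine halfwave. The saturating upper bound of [1] therefore does not carry over from the approximate model to the exact channel as $\rho\to\infty$. The LP-distortion is a function of the transmitted sequence, and the decoder of Lemma 3 uses it as such.

By part (a), the zero transition loses no pre-log to the filter or to the quantizer, because (9) also holds for an unquantized receiver. The ratio of the rate to the AWGN capacity $W\log(1+\rho)$ tends to $1/(1+2W/\lambda)$. This limit is arbitrarily close to $1$ for small fixed $W/\lambda$. In contrast, the saturating lower bound of [1] is maximized near $W/\lambda=0.7$, and its ratio to the AWGN capacity tends to $0$.

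## VII. Conclusion

Among the admissible transition waveforms, the zero transition is the only one for which the ideal lowpass filter of bandwidth $1/(2\beta)$ always leaves one zero-crossing per transition interval and no others. With this waveform, i.i.d. shifted exponential distances achieve a pre-log of half the symbol rate. For no admissible waveform does the rate saturate.

The rate results are asymptotic, and they do not show that the zero transition is preferable at moderate SNR. We have not determined the exact pre-log for $f\not\equiv0$, nor whether the $o(\log\rho)$ term for $f\equiv0$ is bounded.

## Appendix A: Contribution of Distant Transitions

We prove Lemma 2. The error terms in (6) sum to $O(1/d)$. For the main terms, put
$$S_j=\sum_{k=l}^{l+j}e^{i\pi(V_k-V_l)},\qquad \chi=|\mathbb Ee^{i\pi B_1}|=\frac{\lambda}{\sqrt{\lambda^2+\pi^2}}<1 .$$
Expanding the square, as in the spectrum calculation of [1], gives $\mathbb E|S_j|^2\le(j+1)(1+\chi)/(1-\chi)$.

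For $t\le T_l-d$, the weights $a_j=1/(T_{l+j}-t)$ satisfy $a_j\le1/(d+j)$ and $0\le a_j-a_{j+1}\le A_{l+j+1}/(d+j)^2$. By summation by parts, we may take
$$U=\frac Cd+\frac{|S_{K-l}|}{d+K-l}+\sum_{j=0}^{K-l-1}\frac{|S_j|\,A_{l+j+1}}{(d+j)^2}.$$
Since $S_j$ and $A_{l+j+1}$ are independent, $\mathbb EU\le Cd^{-1/2}$. The second claim follows by reversing time. ∎

## Appendix B: Norm Bounds

Let $PW$ be the space of $L^2$ functions bandlimited to $[-\frac12,\frac12]$, and let $E_sg=(g(s_j))_j$. For $g\in PW$ we have $\|g'\|_{L^2}\le\pi\|g\|_{L^2}$ and
$$\max_{[l,l+1]}|g|^2\le\int_l^{l+1}\big(|g|^2+2|gg'|\big).$$
Each $[l,l+1)$ contains at most three of the $s_j$. Hence $\|E_s\|^2\le3(1+2\pi)<25$.

The conditions on $(s,T)$ are convex. Integrating along a segment therefore gives $\|E_s-E_{s'}\|\le5\pi\|s-s'\|_\infty$.

Let $G$ be convolution with $h_f$ on $PW$. Its frequency response has modulus at most $1+\pi/2<3$. Since $M(s,T)=E_sGE_T^*$, (7) follows. The derivative of $T\mapsto\hat x_T$ is $-2GE_T^*\operatorname{diag}((-1)^k)$, which gives (8). We may take $C_0=240$. ∎

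## Appendix C: The Determinant of a Block

We prove Fact 1 and may assume $J_b\ne\emptyset$. Call $T_k$ *free* if $k$ lies in a regular frame of block $b$ and is not a multiple of $N$. Regularity depends only on the instants $T_{iN}$. Condition on all instants that are not free.

The density of $T$ on the set of input sequences is $\lambda^Ke^{-\lambda(T_K-K)}$, and $T_K$ is not free. So the free instants are uniform on a convex polytope $\mathcal P$ of dimension $n'\le n$. The bound (11) holds on all of $\mathcal P$. Below, constants depend only on $N$ and $\lambda$.

*Step 1: A reference point.* Let $T^\circ$ be the interior point of $\mathcal P$ at which each regular frame of the block is equally spaced. The points $T^\circ_j$, $j\in J_b$, are at least $\delta=1+1/(2\lambda)$ apart. As in Ingham's inequality [14],
$$\sum_{k\in J_b\setminus\{j\}}|h(T_j^\circ-T_k^\circ)|\le\frac4\pi\sum_{l\ge1}\frac1{4\delta^2l^2-1}\le\frac{2}{\pi\delta^2},\qquad h(0)=\frac2\pi .$$
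So the symmetric matrix $[h(T^\circ_j-T^\circ_k)]_{j,k\in J_b}$ has eigenvalues at least $2c_1:=\frac2\pi(1-\delta^{-2})$.

At $T^\circ$, for $j\in J_b$, the signal $x_\square$ is odd about $T^\circ_j$ up to distance $\ell$. Since $h$ is even, $|\hat x(T^\circ_j)|\le\int_{|u|\ge\ell}|h|=O(1/\ell)$. If $\ell\ge\lceil2\lambda\rceil$, then also $R_j\le\lceil2\lambda\rceil$. By (4), $|\hat T_j-T_j^\circ|\le C(\lambda)/\ell$.

Fix $\ell=\ell(\lambda)$ such that this shift is at most $c_1/C_0$. By (7), all singular values of $M_b$ at $T^\circ$ are at least $c_1$. Hence $|\det M_b|\ge c_1^n$ there.

*Step 2: Continuation along a ray.* Following the radial reduction of [18], write $T=T^\circ+Z\Delta$ with $T^\circ+\Delta\in\partial\mathcal P$. Then $Z$ is independent of $\Delta$ and has density $n'z^{n'-1}\le n$ on $[0,1]$. Moreover, $\|\Delta\|_\infty\le2N/\lambda$.

Fix $\Delta$ and let $F(t,z)$ be the right side of (1) for the sequence $T^\circ+z\Delta$. This function is entire in $(t,z)$. By Theorem 1, the zero $\hat T_j(z)$ exists and is unique in its transition interval for *every* $z\in[0,1]$.

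In the strip $|\operatorname{Im}t|\le2$ we have $|h(t)|+|h'(t)|\le C/(1+|t|^2)$. Take $j\in J_b$, $z_0\in[0,1]$, and $t_0=\hat T_j(z_0)$. For $|t-t_0|\le1$ and $|z-z_0|\le\lambda/(2N)$, summing over the separated instants gives
$$|F(t,z)-\partial_tF(t_0,z_0)(t-t_0)|\le C\big(|t-t_0|^2+|z-z_0|\big).$$
By (11), $|\partial_tF(t_0,z_0)|\ge w$. Choose $\epsilon_1\le1$ and $\epsilon_2\le\lambda/(2N)$ with $C(\epsilon_1^2+\epsilon_2)<w\epsilon_1$. By Rouché's theorem, for $|z-z_0|<\epsilon_2$ the function $F(\cdot,z)$ has exactly one zero in $|t-t_0|<\epsilon_1$.

This zero is analytic in $z$ and real for real $z$. By Theorem 1, it equals $\hat T_j(z)$ for $z\in[0,1]$ near $z_0$. By the identity theorem, these local functions form an analytic extension of $\hat T_j$ to the $\epsilon_2$-neighborhood $\Omega$ of $[0,1]$.

Thus $\Phi(z)=\det M_b$ is analytic on $\Omega$. By the decay of $h$, the rows of $M_b$ have bounded absolute sums there. We conclude that
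$$|\Phi|\le C^n\ \text{ on }\Omega,\qquad|\Phi(0)|\ge c_1^n .$$

*Step 3: Minimum modulus.* We use the classical argument behind Cartan's estimate. Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(0)=0$. Put $\Psi=C^{-n}\,\Phi\circ\varphi^{-1}$, so that $|\Psi|\le1$ and $|\Psi(0)|\ge e^{-Cn}$. Fix $\varrho_0<\varrho_1<1$ with $|\varphi|\le\varrho_0$ on $[0,1]$.

By Jensen's formula, $\Psi$ has at most $Cn$ zeros $\zeta_i$ in $|\zeta|\le\varrho_1$. Divide $\Psi$ by their Blaschke product. The quotient is bounded by $1$, has no zeros in $|\zeta|\le\varrho_1$, and has modulus at least $e^{-Cn}$ at $0$. By Harnack's inequality, its modulus is at least $e^{-Cn}$ on $|\zeta|\le\varrho_0$, with a larger $C$. Therefore,
$$\log\frac1{|\Phi(z)|}\le Cn+\sum_i\log\frac2{|\varphi(z)-\zeta_i|},\qquad z\in[0,1].$$

On $[0,1]$ we have $|\varphi(z)-\varphi(z')|\ge c|z-z'|$. Hence $\Pr(|\varphi(Z)-\zeta_i|<u)\le Cnu$, and each summand has mean at most $\log n+C$ at $z=Z$. Averaging over $\Delta$ and over the conditioning proves Fact 1. ∎

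## Appendix D: Coupling Between Blocks

We prove Fact 2 with the dyadic expansion used in fast multipole methods [20]. Consider the rows $j$ of a block with last index $e$, and the columns $k>e$. The entries are
$$-\frac{\cos\pi(\hat T_j-T_k)}{2\pi}\,\psi_j(T_k),\qquad\psi_j(t)=\frac1{(t-\hat T_j)^2-\frac14}.$$
At most three columns have $T_k-T_e<4$, and we assign them to the low-rank part. Columns with $T_k-T_e\ge2^q$ are assigned to the remainder.

For $2\le i<q$, take the columns with $2^i\le T_k-T_e<2^{i+1}$. On the disc with center $T_e+3\cdot2^{i-1}$ and radius $2^i$,
$$|t-\hat T_j\pm\tfrac12|\ge T_e-T_j+2^{i-1}-1\ge(T_k-T_j)/8 .$$
The point $T_k$ lies within half the radius from the center. By Cauchy's estimates, the first $q$ Taylor terms of $\psi_j$ approximate $\psi_j(T_k)$ with error at most $2^{7-q}(T_k-T_j)^{-2}$. The matrix of cosines has rank at most $2$, so the approximation has rank at most $2q$.

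In total, the rank is at most $3+2q(q-2)\le2q^2$. The columns to the left of the block are treated symmetrically. This gives rank at most $4q^2$ per block.

Each entry of the remainder is either $O(2^{-q}(T_k-T_j)^{-2})$, or is $O((T_k-T_j)^{-2})$ with $|T_k-T_j|\ge2^q$. The instants are at least $1$ apart, so all absolute row and column sums are $O(2^{-q})$. Schur's test gives the norm bound. ∎
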